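# Pseudo-monotonicity of the Residual and Incremental Stability for Strongly Pseudo-monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

The known estimates for the fixed point-type dynamical system of Vuong and Strodiot compare a point with the solution. In this paper, we ask what can be said about two arbitrary feasible points. We consider a variational inequality in a Hilbert space with a $\gamma$-strongly pseudo-monotone and $L$-Lipschitz mapping, where $\gamma\le L$. First, we prove that the residual driving the system is itself strongly pseudo-monotone on the feasible set when the step size $\lambda$ is below an explicit threshold. This threshold is exact when $\gamma<L$, and it is asymptotic to $2\gamma/L^2$ as $L/\gamma\to\infty$. Then, for $\lambda<2\gamma/L^2$, we prove that the system is incrementally exponentially stable on the feasible set. For $\lambda\le\gamma/L^2$, the distance between two trajectories grows at most by a factor of order $(L/\gamma)^2$, and this order is attained. Two examples show that incremental stability can fail for the discrete scheme and for general strongly monotone equilibrium problems.

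**Keywords** Variational inequality · Equilibrium problem · Dynamical system · Strong pseudo-monotonicity · Natural residual · Incremental stability

## 1 Introduction

Let $C$ be a closed convex subset of a Hilbert space and let $f:C\times C\to\mathbb R$ vanish on the diagonal. The equilibrium problem asks for $x^*\in C$ such that $f(x^*,y)\ge0$ for all $y\in C$; see [1]. Its basic instance is the variational inequality (VI for short), where $f(x,y)=\langle F(x),y-x\rangle$. When $f(x,\cdot)$ is convex and lower semicontinuous, the solutions are the fixed points of
$$\psi_\lambda(x)=\operatorname{argmin}_{y\in C}\Big\{\lambda f(x,y)+\tfrac12\|y-x\|^2\Big\},\qquad\lambda>0,$$
that is, the zeros of the residual $R_\lambda:=I-\psi_\lambda$. Vuong and Strodiot [2] proved that the system
$$\dot x(t)=-R_\lambda(x(t))\tag{1}$$
is globally exponentially stable if $f$ is $\gamma$-strongly pseudo-monotone, satisfies a Lipschitz-type condition with constant $L$, and $\lambda<2\gamma/L^2$. Their system contains a factor $\rho>0$, which we remove by scaling time. Earlier results for VIs can be found in [3–6].

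For a strongly monotone Lipschitz VI, much more is known. The residual is strongly monotone for $\lambda<4\gamma/L^2$; see Zhao and Li [7]. Hence (1) contracts the distance between any two trajectories, which is the basis of robustness and tracking results such as those in [8]. Contractivity of $\psi_\lambda$ for a class of strongly monotone bifunctions is discussed in [9,10]. Under strong pseudo-monotonicity, however, the estimates in [2,4–6], and those used in the recent work [11], all have the solution as one of their two points.

This leads to two questions. Does $R_\lambda$ inherit strong pseudo-monotonicity? Do two trajectories approach each other exponentially, in proportion to their initial distance? The usual calculus does not answer the first question, because pseudo-monotonicity is not preserved by sums. For the second, Gronwall's lemma gives only the growing factor $e^{\lambda Lt}$. Converse theorems [12] provide contraction metrics on compact sets for smooth systems in finite dimensions, but they give no bound in terms of $\gamma$ and $L$ and do not cover Lipschitz fields.

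We answer both questions positively for VIs. We find the exact step size threshold for the first property (Theorems 3.1 and 3.2). For $\lambda<2\gamma/L^2$, we show that any two trajectories in $C$ satisfy
$$\|x(t)-y(t)\|\le220\,\frac L\gamma\,(1+\lambda Lt)\,e^{-\alpha t}\,\|x(0)-y(0)\|,$$
where $\alpha$ is the rate obtained in [2] for convergence to the solution (Theorem 4.1). To our knowledge, neither result has appeared before.

We use several classical ideas. The link between pseudo-monotonicity and positivity of the Jacobian on the hyperplane orthogonal to the mapping is in [13]. The same positivity is the transverse stability condition of Borg [14] and Hartman and Olech [15]; see also [16]. From this theory we borrow the splitting of a perturbation into a transverse part and a time lag. The time-weighted energy in Lemma 4.1 goes back to Brezis [17]. The main new points are that transverse positivity survives the projection, and that the time lag can be bounded in terms of $\lambda$, $\gamma$ and $L$ alone.

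Section 2 collects the assumptions and the known results that we need. Section 3 deals with the residual and Sect. 4 with incremental stability. The counterexamples are given in Sect. 5.

## 2 Preliminaries

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the projection onto $C$. A mapping $F:C\to H$ is *strongly pseudo-monotone with modulus* $\gamma>0$ if
$$\langle F(x),y-x\rangle\ge0\ \Longrightarrow\ \langle F(y),y-x\rangle\ge\gamma\|y-x\|^2\qquad\forall x,y\in C.\tag{2}$$
It is *pseudo-monotone* if (2) holds with $\gamma=0$.

**Example 2.1** If $\xi(x)\ge\gamma$ for all $x$, then $F(x)=\xi(x)x$ satisfies (2); see [2, Example 2.1].

Except in Example 5.2, we work under the following assumption.

**(A)** The mapping $F:C\to H$ is $L$-Lipschitz and satisfies (2), with $0<\gamma\le L$, and $f(x,y)=\langle F(x),y-x\rangle$.

The inequality $\gamma\le L$ can always be arranged by increasing $L$. We write $\kappa=L/\gamma$. Under (A), the VI has a unique solution $x^*$ [6], and $\psi_\lambda(x)=P_C(x-\lambda F(x))$ is $(1+\lambda L)$-Lipschitz. Therefore, $R_\lambda$ is Lipschitz with constant $\Lambda:=2+\lambda L$, and
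$$\langle R_\lambda(x)-R_\lambda(y),x-y\rangle\ge-\lambda L\|x-y\|^2\qquad\forall x,y\in C.\tag{3}$$
The Picard iteration for
$$x(t)=e^{-t}x_0+\int_0^te^{s-t}\psi_\lambda(x(s))\,ds$$
preserves paths with values in $C$. So, for each $x_0\in C$, system (1) has a unique global solution in $C$, which we denote by $S_tx_0$. We write $\operatorname{Lip}(S_t)$ for the Lipschitz constant of $S_t$ on $C$.

**Definition 2.1** (cf. [18]) System (1) is *incrementally exponentially stable* on $C$ if there are $K,\beta>0$ such that $\operatorname{Lip}(S_t)\le Ke^{-\beta t}$ for all $t\ge0$.

We set $\Delta:=\lambda\gamma-\lambda^2L^2/2$. For $0<\lambda<2\gamma/L^2$, we also set
$$\alpha:=1-\frac1{\sqrt{1+2\Delta}},\qquad\text{so that}\qquad0<\alpha\le\Delta\le\lambda L<2.\tag{4}$$

**Theorem 2.1** [2, Proposition 3.1, Theorem 3.2 and Corollary 4.1] *Assume (A) and let $0<\lambda<2\gamma/L^2$. Then, for all $x\in C$ and $t\ge0$,*
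$$\|\psi_\lambda(x)-x^*\|\le(1-\alpha)\|x-x^*\|,\qquad\|S_tx-x^*\|\le e^{-\alpha t}\|x-x^*\|,\tag{5}$$
$$\|x-x^*\|\le\frac{1+\lambda\gamma+\lambda L}{\lambda\gamma}\,\|R_\lambda(x)\|.\tag{6}$$

We also use Rademacher's theorem: a Lipschitz mapping from an open subset of $\mathbb R^n$ into a Hilbert space is Fréchet differentiable almost everywhere.

## 3 Strong Pseudo-monotonicity of the Residual

Let $\omega:=\arccos(\gamma/L)\in[0,\pi/2[$ and define
$$\Omega(\lambda):=\min_{0\le\eta\le\pi/2}\Big\{1-\cos^4\eta+\lambda L\cos^2\eta\,\cos(\omega+2\eta)\Big\}.\tag{7}$$
The step size threshold is the positive zero of this function.

**Lemma 3.1** *We have $\Delta\le\Omega(\lambda)\le1$ for all $\lambda>0$. There is $\lambda^*>0$ such that $\Omega>0$ on $]0,\lambda^*[$ and $\Omega<0$ on $]\lambda^*,\infty[$. Moreover,*
$$\frac{2\gamma}{L^2}\le\lambda^*,\qquad\text{and}\qquad\lambda^*\le\frac{\gamma}{L^2}+\frac{\gamma}{L^2-\gamma^2}\quad\text{if }\gamma<L.\tag{8}$$

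*Proof* The choice $\eta=\pi/2$ gives $\Omega\le1$. With $z=\cos^2\eta$, the Cauchy–Schwarz inequality gives
$$\begin{aligned}z\cos(\omega+2\eta)-\cos\omega&=-(1-z)(1+2z)\cos\omega-2z\sqrt{z(1-z)}\,\sin\omega\\&\ge-\sqrt{(1-z)(1+3z)}\ \ge\ -\sqrt{2(1-z^2)}.\end{aligned}$$
So the expression in (7) is at least $\lambda\gamma+(1-z^2)-\lambda L\sqrt{2(1-z^2)}\ge\Delta$.

The function $\Omega$ is concave, vanishes at $0$, and is positive on $]0,2\gamma/L^2[$. It is negative for large $\lambda$, as $\eta=\pi/3$ shows. This proves the existence of $\lambda^*$ and the lower bound. Finally, $\eta=\pi/2-\omega$ gives $\Omega(\lambda)\le1-\sin^4\omega-\lambda\gamma\sin^2\omega$, which yields the upper bound. □

The next estimates for the Jacobian of the residual are the key to both main results.

**Proposition 3.1** *Assume (A), let $\dim H<\infty$ and let $\lambda>0$. Let $x$ be an interior point of $C$ at which $F$ and $\psi_\lambda$ are differentiable. For a unit vector $u$, put*
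$$g=\langle R_\lambda(x),u\rangle,\qquad\phi=\lambda\langle F(x),u\rangle,\qquad D=\langle R_\lambda'(x)u,u\rangle.$$
*Then the following statements hold for every $\theta\in[0,1]$.*

(a) $D\ge\lambda\langle F'(x)u,u\rangle-\lambda^2L^2/4$.

(b) *If $g\phi\le\theta\phi^2$ or $|g|\le\theta\|R_\lambda(x)\|$, then $D\ge\Omega(\lambda)-3\Lambda\theta$.*

(c) *If $g\phi\le\theta\phi^2$ and $\theta<1/2$, then $D\ge\lambda\gamma-\frac{\lambda^2L^2}{4}\big(1+\frac1{1-2\theta}\big)$.*

*Proof* Put $A=F'(x)$, $\Phi=\lambda F(x)$, $d=R_\lambda(x)$ and $k=\psi_\lambda'(x)u$, so that $D=1-\langle u,k\rangle$. Let $\hat\Phi=\Phi/\|\Phi\|$, with $\hat\Phi=0$ if $\Phi=0$, and let $\Pi$ be the orthogonal projection onto $\Phi^\perp$. Assumption (A) gives
$$\|A\|\le L,\qquad\langle Av,v\rangle\ge\gamma\|v\|^2\quad\forall v\in\Phi^\perp.\tag{9}$$
Since $P_C$ is firmly nonexpansive,
$$\|k\|^2\le\langle u-\lambda Au,k\rangle.\tag{10}$$

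We first derive a geometric relation between $u$, $k$ and $\Phi$. The vector $d-\Phi$ is normal to $C$ at $\psi_\lambda(x)$. As $x\in C$, this gives $\langle d-\Phi,d\rangle\le0$, and so
$$\|2d-\Phi\|\le\|\Phi\|,\qquad\|d\|\le\|\Phi\|.$$
Moreover, $y\mapsto\langle d-\Phi,\psi_\lambda(y)\rangle$ is maximal at $y=x$, so $\langle d-\Phi,k\rangle=0$. Hence, for every scalar multiple $q$ of $k$,
$$|\langle\Phi,u+q\rangle-2g|=|\langle2d-\Phi,q-u\rangle|\le\|\Phi\|\,\|u-q\|.\tag{11}$$
We claim that
$$g\phi\le\theta\phi^2\ \Longrightarrow\ |\langle\hat\Phi,(1-2\theta)u+q\rangle|\le\|u-q\|.\tag{12}$$
The inequality on the right is trivial with $1$ in place of $\theta$. If $\phi=0$, its left side does not depend on $\theta$. If $\phi\ne0$, it holds with $g/\phi$ in place of $\theta$ by (11), and hence for $\theta\in[g/\phi,1]$ by convexity. This proves (12).

(a) By (10), $D\ge\|u-k\|^2+\lambda\langle Au,k\rangle$. Therefore,
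$$D-\lambda\langle Au,u\rangle\ge\|u-k\|^2-\lambda L\|u-k\|\ge-\lambda^2L^2/4.$$

(b) If $\langle u,k\rangle\le0$, then $D\ge1\ge\Omega(\lambda)$. Otherwise, let $q=k/\|k\|$ and $z=\langle u,q\rangle\in\,]0,1]$. From (10), we get $\|k\|\le z-\lambda\langle Au,q\rangle$, and so
$$D=1-z\|k\|\ge1-z^2+\lambda z\langle Au,q\rangle.\tag{13}$$
Under either hypothesis, (11) or (12) gives $|\langle\hat\Phi,u+q\rangle|\le\|u-q\|+2\theta$. Thus
$$\|\Pi(u+q)\|^2\ge\|u+q\|^2-(\|u-q\|+2\theta)^2\ge4(z-3\theta).$$
Define $\eta\in[0,\pi/2]$ by $\cos^2\eta=\max\{z-3\theta,0\}$. We show that
$$\langle Au,q\rangle\ge L\cos\big(\min\{\pi,\omega+2\eta\}\big).\tag{14}$$

This is clear if $\eta=\pi/2$. Otherwise, the unit vector $v=\Pi(u+q)/\|\Pi(u+q)\|$ satisfies $\langle u,v\rangle+\langle q,v\rangle\ge2\cos\eta>0$. By the formula for a sum of cosines, $\angle(u,v)+\angle(v,q)\le2\eta$. Consider the linear isometry
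$$U:H\to H\times H,\qquad Uy=\big(Ay/L,\ (I-A^*A/L^2)^{1/2}y\big).$$
By (9), the angle between $Uv$ and $(v,0)$ is at most $\omega$. Applying the triangle inequality for angles to $Uu$, $Uv$, $(v,0)$ and $(q,0)$, we find that the angle between $Uu$ and $(q,0)$ is at most $\omega+2\eta$. This is (14).

Since $|z-\cos^2\eta|\le3\theta$, it follows from (13) and (14) that
$$D\ge1-\cos^4\eta+\lambda L\cos^2\eta\,\cos\big(\min\{\pi,\omega+2\eta\}\big)-3\Lambda\theta.$$
If $\omega+2\eta>\pi$, the right side decreases when $\eta$ is replaced by $(\pi-\omega)/2$. In all cases, it is at least $\Omega(\lambda)-3\Lambda\theta$.

(c) Put $\sigma=1-2\theta$, $\beta=\langle u,k\rangle$, $w=\lambda Au/2$ and $b=\lambda L/2$. By (12) with $q=k$,
$$\|\Pi(\sigma u+k)\|^2\ge\|\sigma u+k\|^2-\|u-k\|^2=(1+\sigma)(\sigma-1+2\beta).$$
For a unit vector $v\in\Phi^\perp$, we have $\langle\sigma u-w,v\rangle\le\|\sigma v-\lambda A^*v/2\|$. Hence (9) gives
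$$\|\Pi(\sigma u-w)\|^2\le\sigma^2-\sigma\lambda\gamma+b^2,$$
while (10) gives $\|k+w\|^2\le\beta+b^2$. Apply the inequality $\|X+Y\|^2\le(1+\sigma)(\|X\|^2/\sigma+\|Y\|^2)$ to $X=\Pi(\sigma u-w)$ and $Y=\Pi(k+w)$. We obtain
$$\sigma-1+2\beta\le\sigma-\lambda\gamma+b^2/\sigma+\beta+b^2.$$
As $D=1-\beta$, this is the assertion. □

**Remark 3.1** To prove an inequality involving only two distinct points $x,y\in C$ and their residuals, we may assume that $\dim H\le3$ and that $C$ has interior points. Indeed, let $C'$ be the convex hull of $x,y,\psi_\lambda(x),\psi_\lambda(y)$. After a translation, its affine hull is a subspace $H'$. The mapping $P_{H'}F$ satisfies (A) on $C'$, and the new problem has the same residuals at $x$ and $y$.

In this setting, we call a segment *regular* if it lies in the interior of $C$ and if $F$ and $\psi_\lambda$ are differentiable at almost all of its points. By the theorems of Rademacher and Fubini, every segment in $C$ is a limit of regular ones.

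We can now answer the first question.

**Theorem 3.1** *Assume (A) and let $0<\lambda<\lambda^*$. Then $R_\lambda$ is strongly pseudo-monotone on $C$, with a modulus depending only on $\lambda$, $\gamma$ and $L$. If $\lambda<2\gamma/L^2$, one can take the modulus $\lambda(2\gamma-\lambda L^2)/4$.*

*Proof* We use the reduction of Remark 3.1. If $\lambda<2\gamma/L^2$, put
$$\theta=\frac{\Delta}{2\lambda\gamma},\qquad m=\mu=\frac\Delta2.$$
Otherwise, put
$$\theta=\frac{\Omega(\lambda)}{6\Lambda},\qquad m=\min\Big\{\frac{\Omega(\lambda)}2,\ \theta\lambda\gamma\Big\},\qquad\mu=\frac{m^2}{2m+\lambda L}.$$
In both cases $0<\mu\le m\le\theta\lambda\gamma$. We show that $\mu$ is a modulus.

Let first $[x,y]$ be a regular segment of length $T$, and let $u=(y-x)/T$. For $t\in[0,T]$, set
$$g(t)=\langle R_\lambda(x+tu),u\rangle,\qquad\phi(t)=\lambda\langle F(x+tu),u\rangle.$$
Proposition 3.1(c) in the first case, and Proposition 3.1(b) in the second, give
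$$g'\ge m\quad\text{almost everywhere on the set }\{g\phi\le\theta\phi^2\}.\tag{15}$$
Assuming $g(0)\ge0$, we prove that $g(T)\ge\mu T$.

*Case 1: $\phi(0)\ge0$.* By (2), $\phi(t)\ge\lambda\gamma t$. Suppose that $g(T)<mT$, and let $t_1$ be the last point with $g(t_1)\ge mt_1$. On $]t_1,T]$, we have $\phi>0$ and $g(t)<mt\le\theta\phi(t)$. So (15) gives $g(T)\ge mT$, a contradiction. Hence $g(T)\ge mT$.

*Case 2: $\phi(0)<0$.* Let $t_0$ be the first zero of $\phi$, or $t_0=T$ if there is none. We have $g(0)>\theta\phi(0)$. Suppose that $g-\theta\phi$ has a first zero $t_1<t_0$. Then (15) applies on $[0,t_1]$ and gives $g(t_1)\ge0>\theta\phi(t_1)$, which is impossible. Thus (15) applies on $[0,t_0]$, and $g(t_0)\ge mt_0$.

It remains to treat $t_0<T$. If $\lambda<2\gamma/L^2$, Proposition 3.1(a) and (2) give
$$g(T)\ge g(t_0)+\phi(T)-\frac{\lambda^2L^2}4(T-t_0)\ge mt_0+\Big(\lambda\gamma-\frac{\lambda^2L^2}4\Big)(T-t_0)\ge mT.$$
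For the other values of $\lambda$, Case 1 on $[t_0,T]$ gives $g(T)\ge m(T-t_0)$, and (3) gives $g(T)\ge mt_0-\lambda L(T-t_0)$. Adding these inequalities with weights $m+\lambda L$ and $m$, we get $g(T)\ge\mu T$.

Now let $x\ne y$ be arbitrary points of $C$ with $\langle R_\lambda(x),y-x\rangle\ge0$. Take regular segments $[x_j,y_j]$ with $x_j\to x$ and $y_j\to y$. Fix $s\in\,]0,1[$ and put $z_j=x_j+s(y_j-x_j)$. Whenever $\langle R_\lambda(z_j),x_j-z_j\rangle\ge0$, the first part gives
$$\langle R_\lambda(x_j),x_j-z_j\rangle\ge\mu\|x_j-z_j\|^2.$$
This cannot happen for infinitely many $j$, since in the limit it would give $\langle R_\lambda(x),y-x\rangle<0$. So, for large $j$, we have $\langle R_\lambda(z_j),y_j-z_j\rangle>0$, and therefore
$$\langle R_\lambda(y_j),y_j-z_j\rangle\ge\mu\|y_j-z_j\|^2.$$
Letting $j\to\infty$ and then $s\to0$ completes the proof. □

For short displacements that are almost orthogonal to the residual, the constant improves to nearly $\Omega(\lambda)$.

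**Corollary 3.1** *Assume (A), and let $\lambda>0$ and $\theta\in\,]0,1]$. Let $x\ne y$ be points of $C$ and $u=(y-x)/\|y-x\|$. If*
$$|\langle R_\lambda(x),u\rangle|+2\Lambda\|y-x\|<\theta\|R_\lambda(x)\|,$$
*then $\langle R_\lambda(y)-R_\lambda(x),y-x\rangle\ge(\Omega(\lambda)-3\Lambda\theta)\|y-x\|^2$.*

*Proof* The hypothesis is an open condition, so by Remark 3.1 we may assume that $[x,y]$ is regular. Since $R_\lambda$ is $\Lambda$-Lipschitz, $|\langle R_\lambda(z),u\rangle|\le\theta\|R_\lambda(z)\|$ for all $z\in[x,y]$. It suffices to integrate Proposition 3.1(b) along the segment. □

We next show that $\lambda^*$ cannot be increased.

**Theorem 3.2** *Let $0<\gamma<L$ and $\lambda>\lambda^*$. There exist a smooth mapping $F$, satisfying (A) on all of $\mathbb R^3$, and an intersection $C$ of two half-spaces, such that $R_\lambda$ is not pseudo-monotone on $C$.*

*Proof* Choose $\eta\in\,]0,\pi/2[$ for which the expression in (7) is negative. Let $e_1,e_2,e_3$ be the standard basis, let $\sigma=\sqrt{L^2-\gamma^2}$, and put
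$$A=\begin{pmatrix}\gamma&-\sigma&0\\0&0&-\gamma\\-\sigma&-\gamma&0\end{pmatrix},\quad u=\begin{pmatrix}\cos\eta\\\sin\eta\\0\end{pmatrix},\quad q=\begin{pmatrix}\cos\eta\\0\\\sin\eta\end{pmatrix},\quad n=\begin{pmatrix}-\sin\eta\\0\\\cos\eta\end{pmatrix}.$$
The columns of $A$ are orthogonal, so $\|A\|=L$. Direct computation gives
$$\langle Av,v\rangle=\gamma\|v\|^2\ \text{ for }v\perp e_2+e_3,\qquad\langle u,q\rangle=\cos^2\eta,\qquad\langle Au,q\rangle=L\cos(\omega+2\eta).$$
Let $\gamma_1=(\gamma+L)/2$ and $A_\tau=\tau A+(1-\tau)\gamma_1I$. Fix $\tau_0\in\,]0,1[$ so close to $1$ that
$$1-\cos^4\eta+\lambda\cos^2\eta\,\langle A_{\tau_0}u,q\rangle<0.\tag{16}$$

*The mapping.* For any $\nu,\delta>0$, there is a smooth function $\chi:[0,\infty[\,\to[0,\tau_0]$ that equals $\tau_0$ near $0$, vanishes on $[\delta,\infty[$, and satisfies $r|\chi'(r)|\le\nu$. This is possible because $\int_0^\delta dr/r=\infty$. Define
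$$F(x)=F_0+A_{\chi(\|x\|)}\,x,\qquad\lambda F_0=e_2+e_3+\nu n.$$
Then $\|F'(x)-A_{\chi(\|x\|)}\|\le2L\nu$. For $\tau\in[0,\tau_0]$, we have $\|A_\tau\|<L$ and $\langle A_\tau v,v\rangle>\gamma$ for all unit vectors $v\perp e_2+e_3$. By compactness, we can fix $\nu,\zeta>0$, independently of $\delta$, such that for all $x$,
$$\|F'(x)\|\le L,\qquad\langle F'(x)v,v\rangle\ge\gamma\quad\text{if }\|v\|=1\text{ and }|\langle F_0,v\rangle|\le\zeta.\tag{17}$$

We check (2) for small $\delta$. Write any line as $x_0+\mathbb Rv$ with $\|v\|=1$ and $x_0\perp v$. Then
$$\phi(t):=\langle F(x_0+tv),v\rangle=\langle F_0,v\rangle+\gamma_1t+E(t),$$
where $|E|\le2L\delta$ and $E(t)=0$ for $|t|\ge\delta$. Given $s<t$ with $\phi(s)\ge0$, we need $\phi(t)\ge\gamma(t-s)$. This follows from (17) if $|\langle F_0,v\rangle|\le\zeta$. It is also clear if $E(s)=E(t)=0$, or if $(\gamma_1-\gamma)(t-s)\ge4L\delta$.

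In the remaining case, $|s|,|t|\le K\delta$ with $K=1+4L/(\gamma_1-\gamma)$. So $\phi(s)$ and $\phi(t)$ are within $(K+2)L\delta$ of $\langle F_0,v\rangle$. Choose $\delta$ with $4(K+2)L\delta\le\zeta$. Then $\phi(s)\ge0$ forces $\langle F_0,v\rangle>\zeta$, and hence $\phi(t)\ge\zeta/2\ge\gamma(t-s)$. Thus $F$ satisfies (A) on $\mathbb R^3$.

*The set.* Let
$$C=\{x\in\mathbb R^3:\ \langle n,x+e_3\rangle\ge0,\ \ \langle e_2+\tfrac\nu2n,\,x+e_3\rangle\ge0\}.$$
This wedge has edge $-e_3+\mathbb Rq$ and contains $0$ in its interior. We have
$$-\lambda F_0=-e_3-(e_2+\tfrac\nu2n)-\tfrac\nu2n,$$
which is a point of the edge plus a strictly positive combination of the two outer normals. So, near $-\lambda F_0$, the mapping $P_C$ is the orthogonal projection onto the edge. For small $t\ge0$, it follows that
$$R_\lambda(tu)=e_3+tu-t\langle u-\lambda A_{\tau_0}u,q\rangle q.$$
Hence $\langle R_\lambda(0),u\rangle=0$, while (16) gives $\langle R_\lambda(tu),u\rangle<0$ for small $t>0$. □

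**Remark 3.2** By inequality (23) of [2], we have $\langle R_\lambda(x),x-x^*\rangle>0$ for all $x\in C\setminus\{x^*\}$ when $\lambda<4\gamma/L^2$. This is also the range in which strong monotonicity is known to pass from $F$ to $R_\lambda$. By (8), $\lambda^*$ is asymptotic to $2\gamma/L^2$ as $\kappa\to\infty$. So, for ill-conditioned problems, pseudo-monotonicity is guaranteed only on about half of that range.

## 4 Incremental Exponential Stability

In this section, we write $R=R_\lambda$ and $\ell=\lambda L$. We first bound the speed of a trajectory in terms of its initial speed, with a constant that stays bounded as $\lambda\to0$.

**Lemma 4.1** *Assume (A) and let $0<\lambda<2\gamma/L^2$. Then*
$$\|R(S_tx)\|\le55\,\kappa\,e^{-\alpha t}\|R(x)\|\qquad\forall x\in C,\ t\ge0.$$

*Proof* By (3), $\operatorname{Lip}(S_t)\le e^{\ell t}$. Applying this to $x$ and $S_hx$ and letting $h\to0$, we get
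$$\|R(S_tx)\|\le e^{\ell t}\|R(x)\|.\tag{18}$$
As $\alpha\le\ell$, this proves the lemma for $t\le T:=1/\ell$.

The mapping $R^0(y)=y-P_C(y-\lambda F(x^*))$ vanishes at $x^*$. It is the gradient of the convex function
$$E(y)=\tfrac12\operatorname{dist}(y-\lambda F(x^*),C)^2+\lambda\langle F(x^*),y\rangle+\text{const},$$
which we normalize by $E(x^*)=0$. For $y\in C$, we then have
$$0\le E(y)\le\langle R^0(y),y-x^*\rangle,\qquad\|R(y)-R^0(y)\|\le\ell\|y-x^*\|.$$
Let $y(t)=S_tx$, $N(t)=\|R(y(t))\|$ and $r=\|x-x^*\|$. By (5), $\|y(t)-x^*\|\le r$, and so
$$\frac d{dt}\Big[tE(y)+\tfrac12\|y-x^*\|^2\Big]\le\ell r^2-tN^2+t\ell rN\le\ell r^2+\tfrac t2\ell^2r^2-\tfrac t2N^2.$$
Integration gives $\int_0^TtN(t)^2dt\le\frac72r^2$. On the other hand, (18) gives
$$\int_0^TtN(t)^2dt\ge N(T)^2\int_0^Tte^{-2\ell(T-t)}dt\ge\frac{N(T)^2}{4\ell^2}.$$
Hence $\|R(S_Tx)\|\le4\ell\|x-x^*\|$ for all $x\in C$. For $t\ge T$, we apply this at $S_{t-T}x$ and use (4)–(6):
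$$\|R(S_tx)\|\le4e\,\ell\,e^{-\alpha t}\|x-x^*\|\le20e\,\kappa\,e^{-\alpha t}\|R(x)\|.$$
Since $20e<55$, the proof is complete. □

The following theorem answers the second question.

**Theorem 4.1** *Assume (A) and let $0<\lambda<2\gamma/L^2$. Then, for all $x,y\in C$ and $t\ge0$,*
$$\|S_tx-S_ty\|\le220\,\kappa\,(1+\lambda Lt)\,e^{-\alpha t}\,\|x-y\|.\tag{19}$$
*In particular, system (1) is incrementally exponentially stable on $C$.*

*Proof* Let $h=y-x\ne0$. For $s\in[0,1]$ and $t\ge0$, put $X(s,t)=S_t(x+sh)$ and $Y=R\circ X$. Both mappings are Lipschitz on bounded sets. So, for almost every $s$, they are differentiable at $(s,t)$ for almost every $t$. Fix such an $s\in\,]0,1[$ with $x+sh\ne x^*$. By dominated convergence,
$$v(t):=\partial_sX(s,t)=h-\int_0^t\partial_sY(s,\tau)\,d\tau$$
exists for every $t$. It suffices to bound $\|v(t)\|$ by the right side of (19) and then integrate in $s$.

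Let $d(t)=Y(s,t)=-\partial_tX(s,t)$. A trajectory of a Lipschitz field cannot reach an equilibrium in finite time, so $d(t)\ne0$. Write
$$v=p+a\,d,\qquad\langle p,d\rangle=0,\qquad M=\|p\|,\qquad N=\|d\|.$$
Here $p$ is the transverse part of the perturbation and the scalar $a$ is the time lag. All these functions are locally Lipschitz in $t$. The computations below hold for almost every $t$.

For $c\in\mathbb R$, consider the curve $\varepsilon\mapsto X(s+\varepsilon,\ t+(a(t)-c)\varepsilon)$, which lies in $C$. Its velocity at $\varepsilon=0$ is $p+cd$. The derivative of $R$ along it is
$$\partial_sY+(a-c)\,\partial_tY=-(\dot p+\dot a\,d+c\,\dot d).$$

Take first $c=0$. If $p\ne0$, the velocity is orthogonal to $d$, so for every $\theta\in\,]0,1]$ Corollary 3.1 applies when $\varepsilon$ is small. It gives $\langle\dot p,p\rangle\le-\Omega(\lambda)M^2$. Now $\Omega(\lambda)\ge\Delta\ge\alpha$, and $\dot M=0$ almost everywhere on $\{M=0\}$. Hence
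$$\dot M\le-\alpha M,\qquad M(t)\le e^{-\alpha t}\|h\|.\tag{20}$$

For arbitrary $c$, we apply (3) along the curve. Since $\langle\dot p,d\rangle+\langle p,\dot d\rangle=0$, we obtain
$$M\dot M+c\,\dot aN^2+c^2N\dot N\le\ell(M^2+c^2N^2).$$
If $M>0$, we take $c=\pm M/N$. If $M=0$, letting $c\to0$ from both sides shows that $\dot a=0$. In both cases,
$$|\dot a|\le\frac d{dt}\Big(\frac MN\Big)+\frac{2(\ell M-\dot M)}N.\tag{21}$$

Put $K=55\kappa$. By Lemma 4.1, $N(t)\le Ke^{-\alpha(t-\tau)}N(\tau)$ for $\tau\le t$. Also $N(0)|a(0)|\le\|h\|$, and $\ell M-\dot M\ge0$ by (20). Integrating (21) and multiplying by $N(t)$, we therefore get
$$N(t)|a(t)|\le Ke^{-\alpha t}\|h\|+M(t)+2Ke^{-\alpha t}\int_0^te^{\alpha\tau}(\ell M-\dot M)\,d\tau.$$
By integration by parts and (20), the last integral is at most
$$M(0)+(\ell+\alpha)\int_0^te^{\alpha\tau}M\,d\tau\le(1+2\ell t)\|h\|.$$
Consequently,
$$\|v(t)\|\le M+N|a|\le(2+3K+4K\ell t)\,e^{-\alpha t}\|h\|\le4K(1+\ell t)\,e^{-\alpha t}\|h\|,$$
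as required. □

**Corollary 4.1** *Under the assumptions of Theorem 4.1, the following statements hold.*

(a) *For each $\beta\in\,]0,\alpha[$, there is a metric $\mathrm d$ on $C$, bi-Lipschitz equivalent to the norm distance, such that $\mathrm d(S_tx,S_ty)\le e^{-\beta t}\mathrm d(x,y)$ for all $x,y\in C$ and $t\ge0$.*

(b) *If $\lambda\le\gamma/L^2$, then $\operatorname{Lip}(S_t)\le880\,\kappa^2$ for all $t\ge0$.*

*Proof* For (a), take $\mathrm d(x,y)=\sup_{t\ge0}e^{\beta t}\|S_tx-S_ty\|$. For (b), note that $(1+\ell t)e^{-\alpha t}\le\ell/\alpha$. Since $2\Delta\ge\lambda\gamma$ and $\lambda\gamma\le1$, we also have $\alpha\ge1-(1+\lambda\gamma)^{-1/2}\ge\lambda\gamma/4$. □

Theorem 4.1 also shows that the relaxed scheme of [2] follows the continuous trajectory with first-order accuracy on the whole half-line.

**Corollary 4.2** *Under the assumptions of Theorem 4.1, let $h\in\,]0,1]$, $t_n=nh$, $x_0\in C$ and*
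$$x_{n+1}=(1-h)x_n+h\psi_\lambda(x_n).\tag{22}$$
*Then, for all $n$,*
$$\|x_n-S_{t_n}x_0\|\le2400\,h\,\kappa\,t_n(1+\lambda Lt_n)\,e^{-\alpha t_n}\|x_0-x^*\|.$$

*Proof* By (5), $\|x_j-x^*\|\le e^{-\alpha t_j}\|x_0-x^*\|$ and $\|R(S_\tau x_j)\|\le2\|x_j-x^*\|$ for all $\tau\ge0$. As $\Lambda\le4$,
$$\|x_{j+1}-S_hx_j\|\le\int_0^h\|R(S_\tau x_j)-R(x_j)\|\,d\tau\le4h^2\|x_j-x^*\|.$$
Now apply (19) to each term of
$$x_n-S_{t_n}x_0=\sum_{j=0}^{n-1}\big(S_{t_n-t_{j+1}}x_{j+1}-S_{t_n-t_{j+1}}S_hx_j\big),$$
and use $880e^{\alpha h}\le2400$. □

The factor in front of the exponential in (19) has the right form, even for the mappings of Example 2.1.

**Proposition 4.1** *Let $L\ge2\gamma>0$. There is a mapping $F$ satisfying (A) on $C=\mathbb R^2$ such that, for all $\lambda>0$ and $t\ge2/(\lambda\gamma)$,*
$$\operatorname{Lip}(S_t)\ge\frac1{350}\,\kappa\,\lambda Lt\,e^{-\lambda\gamma t}.$$
*In particular, $\sup_t\operatorname{Lip}(S_t)\ge\kappa^2/1300$.*

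*Proof* Write $x=e^r(\cos\vartheta,\sin\vartheta)$. Let $F(0)=0$ and $F(x)=\xi(r,\vartheta)x$, where
$$\xi(r,\vartheta)=\gamma+\frac L8\Big(|\sin\vartheta|+\min\{1,\max\{0,-r\}\}\Big).$$
Then (2) holds by Example 2.1. The mapping $F$ is continuous, and it is locally Lipschitz away from $0$ with $\|F'\|\le\gamma+L/4+\sqrt2L/8\le L$ almost everywhere. So (A) holds.

System (1) reads $\dot\vartheta=0$, $\dot r=-\lambda\xi$. Thus the solution with initial value $r=U$ is determined by
$$\int_{r(t,\vartheta)}^U\frac{ds}{\xi(s,\vartheta)}=\lambda t.$$
Given $t\ge2/(\lambda\gamma)$, choose $U$ such that $r(t,0)=-1$. Then $\lambda\gamma t/2\le\lambda\gamma t-1\le U\le\lambda\gamma t$. Differentiating from the right at $\vartheta=0$, we obtain
$$|\partial_\vartheta r|=\xi(-1,0)\,\frac L8\int_{-1}^U\frac{ds}{\xi(s,0)^2}\ge\frac{\kappa^2U}{64}.$$
As $\vartheta$ varies, the initial point moves with speed $e^U$. Hence $\operatorname{Lip}(S_t)\ge e^{-1-U}\kappa^2U/64$, which gives the first claim because $128e<350$. The second follows by taking $t=2/(\lambda\gamma)$. □

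**Remark 4.1** The order $\kappa^2$ in Corollary 4.1(b) is therefore optimal. Moreover, $\alpha/(\lambda\gamma)\to1$ as $\lambda\to0$. So, when $\lambda\to0$ with $\lambda\gamma t\ge2$ fixed, the bounds of Theorem 4.1 and Proposition 4.1 agree up to an absolute factor.

## 5 Two Counterexamples

In this section, we show that Theorem 4.1 depends both on continuous time and on the VI structure. In particular, it is not a consequence of exponential convergence to the solution.

**Example 5.1** (The discrete scheme) Let $H=C=\mathbb R$, $0<\gamma<L$, $0<\lambda<2\gamma/L^2$ and $h\in\,]0,1]$. Choose $\gamma_1\in\,]\gamma,L[$ such that $q:=1-h\lambda\gamma_1\ne0$. Then $0<|q|<1$.

We modify the function $x\mapsto\gamma_1x$ on disjoint intervals centered at the points $q^n$, $n\ge0$. On each interval, the new graph passes through $(q^n,\gamma_1q^n)$ with slope $-L$, and rejoins the old graph on both sides with slope $L$. If the intervals are short enough, the resulting $L$-Lipschitz function satisfies $F(x)/x\ge\gamma$ for $x\ne0$. So (A) holds by Example 2.1.

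The iteration mapping $T=I-h\lambda F$ of (22) sends $q^n$ to $q^{n+1}$ and has derivative $1+h\lambda L$ there. Therefore,
$$(T^n)'(1)=(1+h\lambda L)^n\qquad\forall n\ge1.$$
This is the fastest growth allowed by the Lipschitz constant of $T$. In particular, no power of $T$ is a contraction, although all its orbits converge linearly by (5).

**Example 5.2** (A strongly monotone equilibrium problem) Let $C=\mathbb R^2$ and fix any $\lambda>0$. Put $\beta=(1-\lambda)/(1+\lambda)$ and $r=(1-\beta)/2$. Fix a smooth function $\sigma$, supported in $]-1,1[$, with $\sigma(s)=s$ near $0$. Fix also a smooth function $\chi$, supported in the unit disc, with $\chi=1$ near $0$. Let $W(w)=-3w_2\chi(w/r)$, and note that $\sup\|\nabla W\|$ does not depend on $\lambda$. For $\varepsilon>0$, define
$$f(x,y)=\langle x,y-x\rangle+\tfrac12\|y\|^2-\tfrac12\|x\|^2+Q(x,y),$$
where $Q(x,y)=0$ if $x_1\le0$, and
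$$Q(x,y)=\varepsilon x_1^2\,\sigma\Big(\frac{x_2}{\varepsilon x_1}\Big)\,W\Big(\frac{y-\beta x}{x_1}\Big)\qquad\text{if }x_1>0.$$

Where $Q\ne0$, we have $\|y-x\|\ge rx_1$. Hence, for fixed $\lambda$ and uniformly in $x\ne0$ and $y$,
$$|Q|\le O(\varepsilon)\|x-y\|^2,\qquad\|\nabla_y^2Q\|=O(\varepsilon),\qquad\|\nabla_x\nabla_yQ\|\le\sup|\sigma'|\,\sup\|\nabla W\|+O(\varepsilon).$$
Also, $\nabla_yQ$ is continuous at $x=0$. So, for small $\varepsilon$, we have $f(x,x)=0$, the function $f(x,\cdot)$ is convex, and
$$f(x,y)+f(y,x)\le-\tfrac12\|x-y\|^2.$$
Moreover, $\nabla_yf$ is Lipschitz in $x$ with a constant $L_0$ independent of $\lambda$. It follows that $\psi_\lambda$ is Lipschitz, so that the flow is well defined, and that
$$|f(x,y)+f(y,z)-f(x,z)|\le L_0\|x-y\|\,\|y-z\|.$$
Thus $f$ is strongly monotone and satisfies the Lipschitz-type condition of [2]. If $\lambda<1/L_0^2$, then (1) is globally exponentially stable by [2, Corollary 3.2].

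When $x_1>0$ and $|x_2|/x_1$ is small, the optimality condition defining $\psi_\lambda$ gives $\psi_\lambda(x)=\beta x+\frac{3\lambda}{1+\lambda}(0,x_2)$, that is,
$$R_\lambda(x)=\frac\lambda{1+\lambda}\,(2x_1,\,-x_2).$$
The points $(1,0)$ and $(1,s)$, with $s\ne0$ small, show that $R_\lambda$ is not pseudo-monotone. For each $t$, the mapping $S_t$ is linear near $(1,0)$ and expands the second coordinate, so
$$\operatorname{Lip}(S_t)\ge e^{\lambda t/(1+\lambda)}.$$
Hence neither Theorem 3.1 nor Theorem 4.1 extends to the bifunctions of [2], however small the step size is.

## 6 Conclusions

For strongly pseudo-monotone Lipschitz variational inequalities, we have determined the step size threshold $\lambda^*$ below which the residual inherits strong pseudo-monotonicity on the feasible set. For $\lambda<2\gamma/L^2$, we have shown that the associated flow is a contraction in an equivalent metric. When $\lambda\le\gamma/L^2$, its worst-case amplification of initial errors is of order $(L/\gamma)^2$. Incremental stability can fail for the discrete scheme and for general equilibrium problems. We have not treated the endpoint $\lambda=\lambda^*$, and we do not know the largest step size for which incremental stability always holds.
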